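# A SHORT PROOF OF CONVERGENCE FOR NETWORK APPROXIMATIONS OF THE LENGTH CONSTRAINED MINIMUM COST PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common task in path planning is to minimize the line integral of a nonnegative cost function over the paths of limited length that join two distinct points of a compact convex planar region. Muhandiramge, Boland, and Wang approximated this problem by constrained shortest path problems in networks. For Hölder continuous costs and their $\kappa$-regular network constructions, they showed that computable lower bounds converge to the global optimum. So do the upper bounds, provided that the length limit exceeds the distance between the end points. Their argument rests on a continuity theorem whose proof they omit. We give a shorter proof that includes this step. It uses two operations on a path: rounding it to the network, and averaging it with its chord. The proof needs only continuity of the cost function, does not assume that an optimal path exists, and gives an explicit error bound.

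**Key words.** constrained shortest paths, network approximation, global optimization, error bounds

**AMS subject classifications.** 65K10, 90B10, 90C35

## 1. Introduction.

A vehicle crossing a hazardous region should keep its exposure low, but its fuel limits the detours it can make. Examples include aircraft avoiding radar [9] or bad weather [6] and ships crossing minefields [7]. Such applications lead to the following model.

Let $\Omega\subset\mathbb R^2$ be compact and convex, let $F:\Omega\to[0,\infty)$ be continuous, and let $a,b\in\Omega$ be at distance $d=\|b-a\|>0$. Write $\Gamma$ for the set of piecewise $C^1$ paths $p:[0,1]\to\Omega$ from $a$ to $b$. The cost and length of a path are

$$
J[p]=\int_0^1F(p(s))\,\|p'(s)\|\,ds,\qquad Eu[p]=\int_0^1\|p'(s)\|\,ds .
$$

For $L\ge d$ put

$$
J^*(L)=\inf\{J[p]:p\in\Gamma,\ Eu[p]\le L\}.
$$

An instance $I=(\Omega,F,\bar L,a,b)$ of the *Continuous Length-Constrained Minimum Cost Path Problem* (C-LCMCPP) asks for $J^*(\bar L)$, where $\bar L\ge d$.

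One line of work treats such problems through partial differential equations. Mitchell and Sastry [6] move the constraints into the objective and solve Eikonal equations, which recovers only the convex part of the Pareto front. Kumar and Vladimirsky [5] avoid this restriction by making the remaining budget a state variable.

A second line replaces $\Omega$ by a finite network. Without a length constraint, the resulting error was bounded by Bernstein et al. [3] and by Arias-Castro and Le Gouic [2] for geodesic distances, and by Borndörfer, Danecker, and Weiser [4] for flight times in a smooth wind field.

For the C-LCMCPP, the convergence theory is due to Muhandiramge, Boland, and Wang [7]. They introduce $\kappa$-regular network constructions and take $F$ to be Hölder continuous. They show that the network optimum under a slightly relaxed length limit converges to $J^*(\bar L)$ and yields a convergent lower bound [7, Theorem 3.7 and (3.9)]. If $\bar L>d$, the network optimum under the original limit converges as well [7, Theorem 3.8].

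Theirs is the only earlier proof that we know of. It begins with a trigonometric estimate of edge lengths, compares upper and lower sums along an optimal path, and ends with two separate limit arguments. The existence of a piecewise differentiable optimal path is assumed. Both limit arguments use the continuity of $J^*$, which is stated without proof [7, Theorem 3.6].

We prove all of these conclusions from two short lemmas. The first rounds an arbitrary feasible path to the network, and the triangle inequality replaces the trigonometry. The second shortens a path by averaging it with the segment from $a$ to $b$, traversed in step with the path. This reduces the speed at every instant by a prescribed factor, so length and cost are controlled together, even when $\bar L=d$. The two lemmas place the network optimum and the continuous optimum in one short interval, and both convergence theorems follow.

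The definitions, the lower bound formula, the edge-by-edge comparison, and the use of a reduced length limit for the upper bounds all come from [7]. The triangle inequality is used in the same way in [3, Theorem 2]; see also [2, 4]. Averaging with a strictly feasible point is a standard way to restore feasibility in convex programming (see Robinson [8]), and the identity that bounds the distance to the chord is Stewart's theorem. Our contribution is to combine these into a complete proof with an error bound. No result from the references is assumed.

Section 2 fixes the notation, and section 3 contains the whole proof. Section 4, which the proof does not use, gives a simple family of networks satisfying its hypotheses.

## 2. Network formulation.

A *network* is a finite directed graph $G=(V,A)$ with $\{a,b\}\subseteq V\subset\Omega$. We identify each edge with the segment between its ends. As $\Omega$ is convex, each network path from $a$ to $b$ is then an element of $\Gamma$. Let $J_G^*(L)$ be the least cost of such a path of length at most $L$, or $\infty$ if there is none. Finding it is a weight constrained shortest path problem. Directly from the definitions,

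$$
J^*\text{ is finite, nonnegative, and nonincreasing on }[d,\infty),\qquad J^*\le J_G^*. \tag{2.1}
$$

We write

$$
\omega(r)=\max\{|F(x)-F(y)|:x,y\in\Omega,\ \|x-y\|\le r\}.
$$

This function is nondecreasing, and $\omega(r)\to0$ as $r\to0$ because $\Omega$ is compact.

We have read "piecewise differentiable" in [7] as piecewise $C^1$. Nothing is lost by this, since admitting all absolutely continuous paths would not change $J^*$. Indeed, cut such a path $p$ into pieces of diameter at most $r$ and replace each by its chord. The resulting polygon is no longer than $p$ and costs at most $J[p]+\omega(r)Eu[p]$.

## 3. $(\delta,\epsilon,\kappa)$-approximation networks.

The networks of interest are those that can follow every feasible path, piece by piece.

DEFINITION 3.1 (after [7, Definition 3.1]). *Let $\delta,\epsilon>0$ and $\kappa>1$. A network $G=(V,A)$ is a $(\delta,\epsilon,\kappa)$-approximation network for $I$ if the following hold.*

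1. *Each node $v$ has a nonempty closed connected region $R_v\subseteq\Omega$ that fits in a disc of radius $\kappa\delta$.*
2. *Each $p\in\Gamma$ with $Eu[p]\le\bar L$ admits a partition $0=s_0<\dots<s_N=1$ and a network path $(a=v_0,\dots,v_N=b)$ such that*

   (a) *$\|p(s_k)-p(s_{k-1})\|\ge\delta$ for $1\le k\le N$;*

   (b) *$\|v_k-p(s_k)\|\le\epsilon$ for $0\le k\le N$;*

   (c) *for $1\le k\le N$, the piece $p_k=p|_{[s_{k-1},s_k]}$ and the edge $e_k=(v_{k-1},v_k)$ both lie in $R_{v_{k-1}}$.*

For such a network put

$$
\Delta_G=\max_{v\in V}\Big(\max_{R_v}F-\min_{R_v}F\Big),\qquad\text{so that}\qquad \Delta_G\le\omega(2\kappa\delta). \tag{3.1}
$$

In [7] the node $b$ has no region. Taking $R_b=\{b\}$ brings those networks under Definition 3.1 without changing $\Delta_G$.

### 3.1. Length relationship and lower bounds.

The first operation rounds a path to the network.

LEMMA 3.2. *Let $G$ be a $(\delta,\epsilon,\kappa)$-approximation network for $I$, let $\gamma\ge2\epsilon/\delta$, and let $d\le L\le\bar L$. Then*

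$$
J_G^*((1+\gamma)L)\le(1+\gamma)\big(J^*(L)+L\Delta_G\big).
$$

*Proof.* Take any $p\in\Gamma$ with $Eu[p]\le L$, with pieces $p_k$ and edges $e_k$ as in Definition 3.1. By (a) we have $Eu[p_k]\ge\delta$, so (b) and the triangle inequality give

$$
Eu[e_k]\le Eu[p_k]+2\epsilon\le(1+\gamma)Eu[p_k]. \tag{3.2}
$$

Let $\mu_k\ge0$ be the minimum of $F$ on $R_{v_{k-1}}$. By (c) we have $\mu_kEu[p_k]\le J[p_k]$, and

$$
J[e_k]\le(\mu_k+\Delta_G)Eu[e_k]\le(1+\gamma)\big(J[p_k]+\Delta_G\,Eu[p_k]\big).
$$

Summing over $k$, the network path has length at most $(1+\gamma)L$ and cost at most $(1+\gamma)(J[p]+L\Delta_G)$. Take the infimum over $p$. ∎

With $L=\bar L$, the lemma rearranges to the lower bound formula of [7]:

$$
LB(G,\gamma):=\frac{J_G^*((1+\gamma)\bar L)}{1+\gamma}-\bar L\Delta_G\ \le\ J^*(\bar L). \tag{3.3}
$$

### 3.2. Dependence on the length limit.

Rounding can lengthen a path. The second operation removes excess length at little cost.

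LEMMA 3.3. *If $d\le L<W$, then $J^*(L)\le J^*(W)+L\,\omega(\rho)$, where*

$$
\rho=\frac12\cdot\frac{W-L}{W-d}\sqrt{W^2-d^2}\ \le\ \frac12\sqrt{W^2-L^2}. \tag{3.4}
$$

*In particular, $J^*$ is continuous on $[d,\infty)$.*

*Proof.* Let $p\in\Gamma$ have length $m\le W$. We find $q\in\Gamma$ with $Eu[q]\le L$ and $J[q]\le J[p]+L\omega(\rho)$. If $m\le L$, take $q=p$. Otherwise set

$$
\tau(s)=\frac1m\int_0^s\|p'(u)\|\,du,\qquad \ell=(1-\tau)a+\tau b,\qquad t=\frac{m-L}{m-d},\qquad q=(1-t)p+t\ell .
$$

Since $0<t\le1$ and $\Omega$ is convex, $q\in\Gamma$. As $\|\ell'\|=(d/m)\|p'\|$, we have

$$
\|q'\|\le\Big(1-t+\frac{td}{m}\Big)\|p'\|=\frac Lm\|p'\|,
$$

and so $Eu[q]\le L$. At every instant $\|p-a\|\le\tau m$ and $\|p-b\|\le(1-\tau)m$. Expanding the squares therefore gives

$$
\|p-\ell\|^2=(1-\tau)\|p-a\|^2+\tau\|p-b\|^2-\tau(1-\tau)d^2\le\tau(1-\tau)(m^2-d^2)\le\frac{W^2-d^2}{4}.
$$

Also $t\le(W-L)/(W-d)$, so $\|q-p\|=t\|\ell-p\|\le\rho$. Hence

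$$
J[q]\le\int_0^1\big(F(p)+\omega(\rho)\big)\frac Lm\|p'\|\,ds\le J[p]+L\,\omega(\rho).
$$

Take the infimum over $p$. Finally, $L\ge d$ gives $4\rho^2\le(W-L)(W+d)\le W^2-L^2$, which is the inequality in (3.4). Continuity follows because $J^*$ is nonincreasing. ∎

### 3.3. Convergence for $\kappa$-regular constructions.

We now refine the network.

DEFINITION 3.4 (after [7, Definition 3.5]). *A method of building networks from an instance and a vector of parameters is $\kappa$-regular if, for each instance, some sequence of parameter vectors yields $(\delta_n,\epsilon_n,\kappa)$-approximation networks $G_n$ with $\delta_n\to0$ and $\epsilon_n/\delta_n\to0$.*

THEOREM 3.5. *Let $\Omega$ be compact and convex, let $F$ be continuous and nonnegative, and let $\bar L\ge d>0$. Let $G_n$ be networks as in Definition 3.4, and choose any $\gamma_n\ge2\epsilon_n/\delta_n$ with $\gamma_n\to0$.*

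1. *The relaxed optima $J^*_{G_n}((1+\gamma_n)\bar L)$ converge to $J^*(\bar L)$.*
2. *The numbers $LB(G_n,\gamma_n)$ are lower bounds on $J^*(\bar L)$ and converge to it.*
3. *If $\bar L>d$, the upper bounds $J^*_{G_n}(\bar L)$ are finite for large $n$ and converge to $J^*(\bar L)$.*

*Proof.* We drop the index $n$. For part 1 take $L=\bar L$. For part 3 take $L=\bar L/(1+\gamma)$, with $n$ large enough that $L\ge d$. In both cases put $W=(1+\gamma)L$. Then $d\le L\le\bar L\le W$, and the quantity to be estimated is $J_G^*(W)$.

By (2.1) and Lemma 3.2, both $J^*(\bar L)$ and $J_G^*(W)$ lie in the interval

$$
\big[\,J^*(W),\ (1+\gamma)J^*(L)+W\Delta_G\,\big].
$$

Bounding its length by Lemma 3.3, (2.1), and (3.1), we obtain

$$
|J_G^*(W)-J^*(\bar L)|\le L\,\omega(\rho)+\gamma J^*(d)+W\omega(2\kappa\delta). \tag{3.5}
$$

By (3.4), $\rho\le\frac12\bar L\sqrt{2\gamma+\gamma^2}$, so the right-hand side tends to zero. This proves parts 1 and 3. Part 2 follows from part 1, (3.1), and (3.3). ∎

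The choice $\gamma_n=2\epsilon_n/\delta_n+2\epsilon_n^2/\delta_n^2$ turns parts 1 and 3 into Theorems 3.7 and 3.8 of [7]. In particular, every $\kappa$-regular construction is convergent in the sense of that paper. The condition $\gamma\ge2\epsilon/\delta$ served only to bound $Eu[e_k]$ by $(1+\gamma)Eu[p_k]$. Any smaller $\gamma>0$ with this property will do, which covers the network-dependent constants allowed in [7].

The bound (3.5) also gives rates of convergence.

COROLLARY 3.6. *In Theorem 3.5, suppose that $F$ is Hölder continuous with exponent $\sigma\in(0,1]$. If $\bar L>d$, the errors in all three parts are $O(\delta_n^\sigma+\gamma_n^\sigma)$. If $\bar L=d$, the errors in parts 1 and 2 are $O(\delta_n^\sigma+\gamma_n^{\sigma/2})$. The constants depend on the instance and on $\kappa$.*

*Proof.* We always have $\rho=O(\sqrt\gamma)$. If $\bar L>d$, then $\rho=O(\gamma)$, since $W-L\le\gamma\bar L$ and $W-d\ge\bar L-d$. Substitute in (3.5). For part 2, note that $LB(G,\gamma)$ differs from the relaxed optimum by $O(\gamma+\delta^\sigma)$. ∎

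## 4. A specific $\kappa$-regular construction.

Theorem 3.5 applies to any $\kappa$-regular construction, including the cellular one of [7]. For completeness we give a variant that is quick to verify. As in [7], and in earlier work on weighted regions such as [1], its nodes lie on the boundaries of coarse cells.

Given integers $i\ge1$ and $M\ge3$, put $\delta=d/i$ and $\epsilon=\delta/M$. Take a square grid of side $\delta$ that has $a$ and $b$ among its corners, and let $X$ be the set of points of $\Omega$ on the grid lines. Each line that meets $\Omega$ does so in a closed segment, possibly a single point. Place nodes along each such segment at spacing $\epsilon$, starting from one end, and add $a$ and $b$. Every point of $X$ is then within $\epsilon$ of a node. Join distinct nodes in both directions when they are at most $6\delta$ apart, and let $R_v=\{x\in\Omega:\|x-v\|\le8\delta\}$.

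PROPOSITION 4.1. *This is a $(\delta,\epsilon,8)$-approximation network for $I$ in the sense of Definition 3.1.*

*Proof.* The regions $R_v$ are closed and convex, so condition 1 holds. Let $p\in\Gamma$ with $Eu[p]\le\bar L$. Consider the partitions that satisfy (a) and have every $x_k=p(s_k)$ in $X$. The partition $\{0,1\}$ is one of them, and each has $N\le\bar L/\delta$. Choose one with $N$ largest, and let $v_k$ be a node nearest to $x_k$. Then $v_0=a$, $v_N=b$, and (b) holds.

Let $s\in[s_{k-1},s_k]$, and let $s'$ be the last time in $[s_{k-1},s]$ at which $p$ is in $X$. The points $p(s)$ and $p(s')$ lie in a common closed grid square. Moreover, $p(s')$ is within $\delta$ of $x_{k-1}$ or $x_k$, as otherwise $s'$ could be added to the partition. Thus $p_k$ is covered by the closed discs of radius $r=(1+\sqrt2)\delta$ about $x_{k-1}$ and $x_k$. These discs meet, because $p_k$ is connected and contains both centers. Therefore

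$$
0<\delta-2\epsilon\le\|v_k-v_{k-1}\|\le2r+2\epsilon<6\delta,\qquad \|p(s)-v_{k-1}\|\le3r+\epsilon<8\delta .
$$

So $(v_{k-1},v_k)$ is an edge, and (c) holds. ∎

Letting $i=M\to\infty$ shows that the construction is $8$-regular. For a fixed instance, $O(i)$ grid lines meet $\Omega$, each carries $O(iM)$ nodes, and each node has $O(M)$ neighbors. The network thus has $O(i^2M)$ nodes and $O(i^2M^2)$ edges. These orders match those of the cellular networks, but each node has more edges here, and we claim no computational advantage.

## 5. Conclusion.

Convergence of $\kappa$-regular network approximations to the C-LCMCPP follows from rounding a path to the network and averaging a path with its chord. On a compact convex domain, with a continuous nonnegative cost function, these two operations give the error bound (3.5). It yields convergence of the lower bounds for $\bar L\ge d$ and of the upper bounds for $\bar L>d$.

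Section 3 makes no use of the dimension, so it holds in any Euclidean space with balls in place of discs. The averaging step does use the convexity of both the domain and the length functional. Obstacles, or a general line integral in the constraint, would call for a replacement for Lemma 3.3.
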